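\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\skal}[1]{\langle #1\rangle}

\title[Exponentially many phase transitions]{Exponentially many phase transitions in block spin Potts models with repelling blocks}
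\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass{Primary 82B26, Secondary 60F10, 60G55}
\keywords{block spin Potts model, phase transition, number partitioning, chaos in temperature}

\begin{abstract}
The ferromagnetic block spin Potts model with $q$ colors and $s$ blocks of equal size has a single phase transition. We show how badly this fails once both hypotheses are slightly relaxed. Let the interaction between different blocks be negative, however weak, and let the relative block sizes be independent with a common $C^1$ density on a compact subinterval of $(0,\infty)$, however short. On every compact interval of temperatures at which each block would be ordered on its own, the number of phase transitions is then asymptotic, in probability as $s\to\infty$, to an explicit constant times $q^{s/(q-1)}$. All but a vanishing fraction of these transitions are of first order and reshuffle the predominant colors of the blocks completely. The same holds for the ferromagnetic model if the total color frequencies are constrained to be uniform. For specially chosen sizes and weak repulsion there are at least a constant times $2^s$ transitions, for every $q\ge2$.
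\end{abstract}

\maketitle

\section{Introduction}

In a block spin model the sites of a complete graph are divided into $s$ groups. Two spins interact with strength $\beta$ if they lie in the same group, and with strength $\alpha$ otherwise. For Ising spins, limit theorems and statistical questions are treated in \cite{LS18}, \cite{BRS19} and \cite{KLSS20}, where negative $\alpha$ is admitted as well. A model with a growing number of blocks is studied in \cite{JLL26}.

Kn\"opfel, L\"owe and Sambale \cite{KLS20} introduced the version with $q\ge3$ colors and proved a large deviation principle for arbitrary block sizes. For equal sizes and $0<\alpha<\beta$ they also found the equilibria. There is one phase transition, whatever the number of blocks, and beyond it all blocks share one predominant color \cite[Theorem 4.7]{KLS20}. Two blocks are considered in \cite{Liu20} and \cite{Kim21}, and a high temperature central limit theorem for general sizes is proved in \cite{JLS21}. None of these papers asks how the number of transitions can grow with $s$.

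The purpose of this note is to show that the picture of \cite{KLS20} does not extend to nearly equal sizes and slightly negative $\alpha$, and to determine what replaces it. We take $\alpha<0$, draw the relative block sizes independently from a $C^1$ density on a compact subinterval of $(0,\infty)$, and vary the temperature in a compact interval in which every isolated block is ordered. We take the thermodynamic limit first and then let $s\to\infty$. Theorem \ref{thm:main} states that the number of phase transitions is, in probability,
\[
(\Lambda_q L+o(1))\,q^{s/(q-1)} .
\]
Here $\Lambda_q$ is explicit, for instance $\Lambda_2=1/(\pi\sqrt2)$ and $\Lambda_3=1/\sqrt{12}$, and $L>0$ is the length of an explicit curve. The strength of the repulsion does not enter. The same formula holds in the ferromagnetic model of \cite{KLS20} under the constraint that all colors are equally frequent overall. For $q\ge3$ such random sizes are not the worst case: Theorem \ref{thm:worst} provides sizes with at least a constant times $2^s$ transitions for weak repulsion. We are not aware of an earlier superlinear lower bound for these models, even for $q=2$.

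The reason for this behavior is that the equilibria approximately solve a number partitioning problem whose weights move with the temperature. Number partitioning has long been viewed as a mean-field antiferromagnet, see \cite{Mer01}. For fixed random weights, Poisson limits for the best partitions were proved by Borgs, Chayes and Pittel \cite{BCP01} for two parts, and by Bovier and Kurkova \cite{BK07} for $q$ parts of equal cardinality. Lueker \cite{Lue98} showed that the expected optimum for two parts is exponentially small. Results at a single temperature do not suffice here. We have to follow the partitions as they move, control the nonlinear response of the blocks, and exclude that rare temperature windows carry most of the transitions.

The note is organized as follows. Section 2 describes the model. In Section 3 we relate the equilibria to partitions and construct the example with order $2^s$ transitions. Section 4 studies the nearly optimal partitions for random sizes, and in Section 5 we count the transitions.

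Several ideas are borrowed. Lemma \ref{lem:count} is an entropy version of the rank counting in \cite[Lemmas 3.2 and 3.4]{BK07}. That level crossings produce chaos in temperature is familiar from spin glasses, see Krzakala and Martin \cite{KM02}. The rate in Lemma \ref{lem:gas} is known in stochastic geometry as a handover frequency; Baccelli and Jhawar \cite{BJ25} compute it for planar systems. Finally, the length of a spherical curve appears for the same reason as in the formula of Edelman and Kostlan \cite{EK95} for zeros of random functions.

\section{The model}

Let $q\ge2$, $d:=q-1$ and $[q]:=\{1,\dots,q\}$. Divide $\{1,\dots,N\}$ into blocks $S_1,\dots,S_s$ with $|S_k|/N\to\gamma_k>0$, and write $i\sim j$ for sites in a common block. As in \cite{KLS20}, but for arbitrary real $\alpha<\beta$, a configuration $\omega\in[q]^N$ has energy
\[
H_N(\omega):=-\frac{\beta}{2N}\sum_{i\sim j}\eins_{\omega_i=\omega_j}-\frac{\alpha}{2N}\sum_{i\not\sim j}\eins_{\omega_i=\omega_j},
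\]
and $Z_N:=\sum_\omega e^{-H_N(\omega)}$. Let $\Delta\subset\R^q$ be the probability simplex, $\rho$ its center, and $f_b(v):=\frac b2|v|^2-\sum_cv_c\log v_c$ for $v\in\Delta$. Sanov's theorem and Varadhan's lemma give
\begin{equation}\label{eq:p}
p:=\lim_{N\to\infty}\frac{\log Z_N}N=\max_{\nu\in\Delta^s}\Big[\sum_{k}\gamma_kf_{(\beta-\alpha)\gamma_k}(\nu_k)+\frac\alpha2\Big|\sum_k\gamma_k\nu_k\Big|^2\Big],
\end{equation}
and the color frequencies of the blocks concentrate near the set of maximizers. This is the argument of \cite[Theorem 3.2]{KLS20}, which does not use the sign of $\alpha$. We call the maximizers \emph{equilibria}.

Given relative sizes $x_1,\dots,x_s>0$ with sum $\Sigma$, and $\theta>0$, we set
\[
\gamma_k=x_k/\Sigma,\qquad \beta=t\Sigma(1-\theta),\qquad \alpha=-t\Sigma\theta .
\]
Thus $t$ is the inverse temperature, in units which make $(\beta-\alpha)\gamma_k=tx_k$, and $\theta$ measures the repulsion. With $G_b:=\max f_b-f_b\ge0$ we obtain
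\begin{align}
p&=\sum_k\gamma_k\max f_{tx_k}+\frac{\alpha}{2q}-\frac1\Sigma\min_{\nu\in\Delta^s}\cE_t(\nu),\label{eq:p2}\\
\cE_t(\nu)&:=\sum_kx_kG_{tx_k}(\nu_k)+\frac{\theta t}2\Big|\sum_kx_k(\nu_k-\rho)\Big|^2.\label{eq:E}
\end{align}

We also allow $\theta=\infty$ in \eqref{eq:E}, which stands for the constraint $\sum_k\gamma_k\nu_k=\rho$. This case has the following meaning. Take $(\alpha,\beta)$ proportional to $t$ with $\beta-\alpha=t\Sigma$, for instance with $0<\alpha<\beta$. Restrict $Z_N$ to configurations whose total color frequencies are within $\vep$ of $\rho$, and let $N\to\infty$ and then $\vep\to0$. The resulting free energy, which we again call $p$, is \eqref{eq:p2} with $\theta=\infty$ in \eqref{eq:E}.

A \emph{phase transition} is a value of $t$ at which $p$ is not real analytic. It is of \emph{first order} if the one-sided derivatives of $p$ differ.

Let $\zeta_q:=2\frac{q-1}{q-2}\log(q-1)$ for $q\ge3$, and $\zeta_2:=2$. We fix nondegenerate compact intervals $[x_-,x_+]$ and $I=[t_-,t_+]$ in $(0,\infty)$ with
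\begin{equation}\label{eq:low}
t_-x_->\zeta_q .
\end{equation}
By \emph{random sizes} we mean that the $x_k$ are independent copies of a variable $x\in[x_-,x_+]$ whose density is $C^1$ on this interval. The symbols $\PP$ and $\E$ refer to these variables.

Real values of $t$ are taken from a fixed compact interval $I^+$ which contains $I$ in its interior and still satisfies \eqref{eq:low}. The letters $\kappa$ and $C$ denote small and large positive constants which may change from line to line. They may depend on $q$, the intervals, the density and parameters that have been declared fixed. They do not depend on $s$, $\theta$, $t$ or the values of the $x_k$.

\section{Equilibria for non-uniform block sizes}

Let $\V:=\{z\in\R^q:\sum_cz_c=0\}$, and let $e_c\in\V$ be the $c$-th unit vector minus $\rho$. We use the following result of Ellis and Wang \cite{EW90}; for $q=2$ it is the classical description of the Curie--Weiss model \cite{Ell06}. If $b>\zeta_q$, then the maximizers of $f_b$ are exactly the $q$ points $\rho+u(b)e_c$, where $u(b)$ is the largest solution of
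\[
u=\frac{1-e^{-bu}}{1+(q-1)e^{-bu}}.
\]

\begin{lemma}\label{lem:one}
On $(\zeta_q,\infty)$ the function $u$ is real analytic, $u'>0$, and $u(b)\to1$ as $b\to\infty$. The Hessian of $G_b$ at $\rho+u(b)e_c$ is positive definite on $\V$.
\end{lemma}

\begin{proof}
For $0<u<1$ the equation reads $b=B(u)$, where
\[
B(u):=\frac1u\log\frac{1+(q-1)u}{1-u}=\int_{-1}^{q-1}\frac{dy}{1+uy}.
\]
The function $B$ is strictly convex on $[0,1)$, tends to infinity at $1$, and equals $\zeta_q$ at $(q-2)/(q-1)$. Hence $B'(u(b))>0$, which gives the claims about $u$.

By symmetry $e_c$ is an eigenvector of the Hessian. Its eigenvalue is positive, because $\frac{d}{du}G_b(\rho+ue_c)=\frac{q-1}q\,u\,(B(u)-b)$. On the orthogonal complement of $e_c$ the Hessian is multiplication by $q/(1-u)-b$, and the integral shows that $B(u)<q/(1-u)$.
\end{proof}

Let $\chi_c(b)$ be the inverse of this Hessian. By the lemma and \eqref{eq:p2}, the phase transitions in $I^+$ are the points at which $\min\cE_t$ is not analytic.

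A \emph{pattern} is an element $\sigma\in[q]^s$. Two patterns are \emph{equivalent} if they differ by a permutation of the colors. Put $w(x,t):=x\,u(tx)$, $w_k:=w(x_k,t)$, and
\[
X_\sigma(t):=\sum_kw_ke_{\sigma_k},\qquad X_*(t):=\min_\sigma|X_\sigma(t)| .
\]
The vector $X_\sigma$ measures how unevenly $\sigma$ distributes the weights $w_k$ among the colors. Giving each block in turn the color of least current weight shows that $X_*\le\sqrt q\,x_+$. We also set
\[
a:=s+\frac1\theta,\qquad A_\sigma(t):=\frac1a\Big(\sum_kx_k\chi_{\sigma_k}(tx_k)+\frac{\Id}{\theta t}\Big).
\]
For real $t$ the spectrum of $A_\sigma(t)$ lies in $[\kappa,C]$. Below, the scalar product is extended bilinearly to complex vectors.

\begin{proposition}\label{prop:branch}
Let $x_1,\dots,x_s\in[x_-,x_+]$ and $\theta\in(0,\infty]$, and suppose that $a$ exceeds a suitable constant. For each pattern $\sigma$ there is a function $\Psi_\sigma(t,z)$, holomorphic for $\operatorname{dist}(t,I^+)<\kappa$ and $z\in\V+i\V$ with $|z|<\kappa a$, which has the following properties.
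\begin{enumerate}
\item We have $\Psi_\sigma(t,z)=\frac12\skal{z,A_\sigma(t)^{-1}z}+O(|z|^3/a)=O(|z|^2)$. The first and second derivatives of $\Psi_\sigma$ with respect to the $x_k$ are $O(|z|^2/a)$.
\item Put $E_\sigma(t):=\Psi_\sigma(t,X_\sigma(t))$. Equivalent patterns have the same $E_\sigma$, and for real $t$
\[
a\min\cE_t=\min\{E_\sigma(t):|X_\sigma(t)|<\kappa a\}.
\]
The patterns attaining this minimum, called \emph{optimal}, satisfy $|X_\sigma(t)|\le C_0X_*(t)$ for a constant $C_0$. They correspond bijectively to the equilibria, $\sigma_k$ being the predominant color in block $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Only a compact range of values $b=tx_k$ occurs. Choose $r_0>0$ such that the balls of radius $r_0$ around the points $\rho+u(b)e_c$ lie in the interior of $\Delta$, the color $c$ is predominant on the $c$-th ball, and $G_b$ is uniformly convex on it. Outside these balls $G_b\ge\kappa$. For small $h\in\V$ let
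\[
P_c(b,h):=\max_{|y|\le r_0}\big[\skal{h,y}-G_b(\rho+u(b)e_c+y)\big]=\tfrac12\skal{h,\chi_c(b)h}+O(|h|^3).
\]
This function is analytic by the implicit function theorem. Therefore
\[
F(h):=\frac1a\Big(\sum_kx_kP_{\sigma_k}(tx_k,h)+\frac{\skal{h,h}}{2\theta t}\Big)
\]
is holomorphic in $(t,h)$ and bounded by $C$ on a fixed complex neighborhood of $I^+\times\{0\}$. It vanishes to second order at $h=0$, with Hessian $A_\sigma(t)$. After shrinking the neighborhood, this Hessian has a uniformly bounded inverse.

By the inverse function theorem, $\nabla F(h)=y$ has a holomorphic solution $h=O(|y|)$ for $|y|<\kappa$. Define
\[
F^*(y):=\skal{h,y}-F(h),\qquad \Psi_\sigma(t,z):=a^2F^*(-z/a).
\]
Then $F^*(y)=\frac12\skal{y,A_\sigma^{-1}y}+O(|y|^3)$. The first two $x$-derivatives of $F$ are $O(|h|^2/a)$, while $\partial_{x_k}\nabla F$ and $\partial_{x_k}h$ are $O(|h|/a)$. Since $\partial_{x_k}F^*=-\partial_{x_k}F$, part (1) follows.

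For (2), let the \emph{cell} of $\sigma$ consist of all $\nu$ with $\nu_k=\rho+u(tx_k)e_{\sigma_k}+y_k$ and $|y_k|\le r_0$. On this cell
\[
\cE_t(\nu)=\sum_kx_kG_{tx_k}(\nu_k)+\frac{\theta t}2\Big|X_\sigma+\sum_kx_ky_k\Big|^2
\]
is strictly convex. If $|X_\sigma|<\kappa a$, solve $\nabla F(h)=-X_\sigma/a$ and put $y_k=\nabla P_{\sigma_k}(tx_k,h)$. Then $\nabla G_{tx_k}(\nu_k)=h$ and $X_\sigma+\sum_kx_ky_k=-h/(\theta t)$. So $\nu$ is a critical point, with Lagrange multiplier $h$ if $\theta=\infty$, and it is the unique minimizer in the cell. Substituting $G_{tx_k}(\nu_k)=\skal{h,y_k}-P_{\sigma_k}(tx_k,h)$ gives $a\cE_t(\nu)=E_\sigma(t)$.

In particular $a\min\cE_t\le CX_*^2\le C$. For large $a$, every equilibrium therefore lies in a cell. On the cell of any pattern $\sigma$, the Cauchy--Schwarz inequality gives
\[
|X_\sigma|^2\le2\Big|X_\sigma+\sum_kx_ky_k\Big|^2+Cs\sum_k|y_k|^2\le Ca\,\cE_t(\nu).
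\]
Hence the cell of an equilibrium satisfies $|X_\sigma|\le C_0X_*<\kappa a$, and (2) follows.
\end{proof}

This already yields a first example.

\begin{thm}\label{thm:worst}
For every $q\ge2$ there is $\kappa>0$ with the following property. For all large $s$ there are sizes $x_1,\dots,x_s$ such that, for every sufficiently small $\theta>0$, the model has at least $\kappa2^s$ phase transitions.
\end{thm}

\begin{proof}
Take $n:=s-q+2$ blocks of random size. Add $q-2$ large blocks of a size $x^*$ with $w(x^*,t_-)>nx_+$. Minimizing $|X_\sigma(t)|$ means minimizing the sum of the squared weights of the colors. If a large block shares its color with another block, then moving the latter to a color without large blocks decreases this sum. So in a minimizer every large block has a color of its own, and the others are divided between two colors so as to minimize $|R_\vep(t)|$, where
\[
R_\vep(t):=\sum_{k\le n}\vep_kw(x_k,t),\qquad\vep\in\{\pm1\}^n.
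\]

The random variables $w(x,t_-)$ and $w(x,t_+)$ are not proportional. Otherwise, by analyticity, $u(t_+x)/u(t_-x)$ would be constant for all $x\ge x_-$, although it exceeds $1$ and tends to $1$. By the central limit theorem, for uniformly random $\vep$ the numbers $R_\vep(t_-)$ and $R_\vep(t_+)$ have opposite signs with probability at least $\kappa$. With positive probability, at least $\kappa2^n$ of the functions $R_\vep$ thus have a zero in $I$.

If $\vep'\ne\pm\vep$, then $R_\vep+R_{\vep'}$ and $R_\vep-R_{\vep'}$ are independent. Almost surely the first has finitely many zeros in $I$, and the second vanishes at none of them. We can therefore fix sizes for which there are $\kappa2^{n-1}$ points of $I$ at which the minimizer of $|X_\sigma|$ is unique up to equivalence, these minimizers being pairwise inequivalent.

Now apply Proposition \ref{prop:branch} on $[x_-,x^*]$ and let $\theta\to0$, so that $a\to\infty$. All $E_\sigma$ become analytic on $I$, and they converge to $\frac t2|X_\sigma(t)|^2$. For small $\theta$ the minimizers just found are therefore the only optimal patterns at their respective points, up to equivalence. By the identity theorem there is a phase transition between any two consecutive points.
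\end{proof}

\section{Nearly optimal patterns}

From now on the sizes are random and $s$ is large. Write $w=w(x,t)$ and $\dot w=\partial_tw(x,t)$, and define
\begin{equation}\label{eq:ell}
\ell(t):=\frac{\sqrt{\E w^2\,\E\dot w^2-(\E w\dot w)^2}}{\E w^2}.
\end{equation}
This continuous function is positive. Otherwise $bu'(b)/u(b)$ would be constant on an interval. Then $u$ would be a multiple of a power of $b$, contradicting Lemma \ref{lem:one}. The relevant scale, positions and velocities are
\[
\delta:=q^{-s/d},\qquad Y_\sigma:=\frac{X_\sigma(t)}{\delta\sqrt s},\qquad W_\sigma:=\frac{X'_\sigma(t)}{\sqrt s}.
\]

For an $m$-tuple of patterns $(\sigma^1,\dots,\sigma^m)$ and $\bc\in[q]^m$, let $n_\bc$ be the number of blocks $k$ with $(\sigma_k^1,\dots,\sigma_k^m)=\bc$. We call $(n_\bc)$ the \emph{type} of the tuple. For fixed $m$ there are at most $s^C$ types. The tuple is \emph{$\eta$-regular} if $|q^mn_\bc/s-1|\le\eta$ for all $\bc$.

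Since $n\log n/(n-1)$ is strictly increasing, we can fix $\eta_0\in(0,\frac12)$ and $\kappa_1>0$ such that
\begin{equation}\label{eq:eta0}
\frac{1+2\eta_0}q\,n\log n\le(n-1)\Big(\frac{\log q}d-\kappa_1\Big)\quad(1\le n<q),\qquad \kappa_1<\frac{\log q}{d}.
\end{equation}
A single pattern is \emph{balanced} if it is $\eta_0$-regular. We always take $\eta\le\eta_0$, so that regular tuples consist of balanced, pairwise inequivalent patterns.

For $|\mu|\le\kappa|\lambda|$ we have
\begin{equation}\label{eq:cf}
|\E e^{i(\lambda w+\mu\dot w)}|\le(1+\kappa\lambda^2)^{-1/2}.
\end{equation}
Indeed, $w+(\mu/\lambda)\dot w$ is a smooth function of $x$ whose derivative is bounded away from zero. So \eqref{eq:cf} follows from Taylor's formula for small $\lambda$, from integration by parts for large $\lambda$, and from compactness in between.

Put $e_\bc:=(e_{c_1},\dots,e_{c_m})$ and $\bX:=(X_{\sigma^1},\dots,X_{\sigma^m})$. For each $\xi\in\V^m$ some $\bc$ satisfies $\skal{\xi,e_\bc}\ge\kappa|\xi|$. For a regular tuple, \eqref{eq:cf} therefore gives
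\begin{equation}\label{eq:dom}
\big|\E e^{i(\skal{\xi,\bX}+\skal{\xi',\bX'})/\sqrt s}\big|\le(1+\kappa|\xi|^2/s)^{-\kappa s}\qquad\text{if }|\xi|\ge C|\xi'|.
\end{equation}
The right-hand side decreases in $s$. In particular, for a regular tuple the density of $\bX/\sqrt s$ and its gradient are bounded by a constant.

\begin{lemma}\label{lem:first}
Let $r>0$. The expected number of unbalanced patterns with $|Y_\sigma|\le r$ is at most $Cr^de^{-\kappa s}$. Moreover, if $|h(x,c)|\le1$ and $\sum_c\E h(x,c)=0$, then for all $v\ge0$
\[
\E\,\#\Big\{\sigma:|Y_\sigma|\le r,\ \Big|\sum_kh(x_k,\sigma_k)\Big|\ge v\sqrt s\Big\}\le Cr^de^{-\kappa v^2}.
\]
\end{lemma}

\begin{proof}
Any deterministic set containing an exponentially small fraction of all patterns contributes at most $Cr^de^{-\kappa s}$. This is trivial if $r\delta\sqrt s\ge1$. Otherwise only patterns using all colors can contribute, and for these $X_\sigma$ has a density bounded by $C$. The first claim follows.

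For the second claim we may assume $v\le\sqrt s$. Split the blocks into two halves. By the above we may discard the patterns that are unbalanced on one of the halves. One half must contribute at least $v\sqrt s/2$ to the sum in absolute value. For uniformly random $\sigma$ this has probability at most $Ce^{-\kappa v^2}$, by Hoeffding's inequality. The other half makes an independent contribution to $X_\sigma$ with density at most $Cs^{-d/2}$. Since $q^s\delta^d=1$, the bound follows.
\end{proof}

To handle tuples that are not regular, put $n_0:=qm+1$ and
\[
\cT:=\{\bc:n_\bc\ge n_0\},\qquad U:=\operatorname{span}\{e_\bc:\bc\in\cT\}\subset\V^m,\qquad D:=dm-\dim U .
\]
An index $j\le m$ is \emph{free} if $U$ contains the $j$-th factor of $\V^m$.

\begin{lemma}\label{lem:count}
Fix $m$ and $\eta$, and consider a type of $m$-tuples of balanced patterns. The number of tuples of this type is at most $s^Cq^{ms}\delta^D$, and also at most $s^C|\cT|^s$. If the type is not $\eta$-regular, then either the first bound holds with an additional factor $e^{-\kappa s}$, or there are $i\ne j$ and a permutation $\pi$ of the colors with $c_j=\pi(c_i)$ for all $\bc\in\cT$.
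\end{lemma}

\begin{proof}
Let $(\hat c_1,\dots,\hat c_m)$ take the value $\bc\in\cT$ with probability proportional to $n_\bc$, and let $\mathsf H\le\log|\cT|$ be its Shannon entropy. Only boundedly many blocks have a color vector outside $\cT$. So the number of tuples is at most $s^Ce^{s\mathsf H}$.

Let $U_j$ be the projection of $U$ to the first $j$ factors. Put $\V_j:=\{z\in\V:(0,\dots,0,z)\in U_j\}$ and $d_j:=\dim\V_j$, so that $\sum_jd_j=\dim U$. The relation $e_c-e_{c'}\in\V_j$ divides $[q]$ into classes, and their sizes $l_1,l_2,\dots$ satisfy $\sum_i(l_i-1)\le d_j$. The values $\hat c_1,\dots,\hat c_{j-1}$ determine the class of $\hat c_j$. If $d_j<d$, then all $l_i<q$, and balancedness and \eqref{eq:eta0} give
\begin{equation}\label{eq:ent}
\mathsf H(\hat c_j\mid\hat c_1,\dots,\hat c_{j-1})\le\frac{1+2\eta_0}q\sum_il_i\log l_i\le d_j\Big(\frac{\log q}d-\kappa_1\Big).
\end{equation}
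If $d_j=d$, the conditional entropy is at most $\log q$. Thus $\mathsf H\le\frac{\log q}d\dim U$, that is, $e^{s\mathsf H}\le q^{ms}\delta^D$.

For the last claim, consider a sequence of types which are not $\eta$-regular, with $s\to\infty$, a common set $\cT$, and $\mathsf H\to\frac{\log q}d\dim U$. It suffices to find $i$, $j$ and $\pi$ for this $\cT$.

By \eqref{eq:ent} each $d_j$ is $0$ or $d$. Let $J:=\{j:d_j=d\}$. On $U$, the components outside $J$ are linear functions of those in $J$. So $(\hat c_i)_{i\in J}$ has entropy $\mathsf H\to|J|\log q$. It is therefore asymptotically uniform and takes all values in $[q]^J$. As the types are not regular, there is an index $j\notin J$, and on $\cT$ we have
\[
e_{c_j}=\sum_{i\in J}L_ie_{c_i}
\]
with linear maps $L_i$. If two of them were nonzero, there would be vectors $z,z'\neq0$ and $e$ such that $e$, $e+z$, $e+z'$ and $e+z+z'$ all belong to $\{e_1,\dots,e_q\}$. This contradicts affine independence. Hence $c_j$ is a function of a single $c_i$, and this function is onto because $\sigma^j$ is balanced.
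\end{proof}

Let $g_\vep$ be the uniform probability density on the ball $\{z\in\V:|z|\le\vep\}$.

\begin{lemma}\label{lem:mom}
Fix $m$, $\eta$ and $\iota>0$, and let $\delta\le\vep\le\vep'\le e^{-\iota s}$.
\begin{enumerate}
\item Every $m$-tuple with $m_0$ free indices satisfies
\[
\Big|\E\prod_j(g_\vep-g_{\vep'})(X_{\sigma^j})\Big|\le C\vep^{-D}(\vep')^{m_0}.
\]
\item Summing over the tuples of balanced, pairwise inequivalent patterns that are not $\eta$-regular, we have
\[
q^{-ms}\sum\E\prod_j(g_\vep+g_{\vep'})(X_{\sigma^j})\le Ce^{-\kappa s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\bc\in\cT$ select $n_0$ blocks with color vector $\bc$, and condition on the sizes of all other blocks. Then $\bX$ lies in a translate of $U$. By \eqref{eq:cf} its characteristic function is $O((1+|\xi|)^{-n_0})$ on $U$. So it has a density on this translate whose derivatives up to order $m$ are bounded.

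In orthonormal coordinates, $g_\vep(z)\le C\prod_{i\le d}\vep^{-1}\eins_{|z_i|\le\vep}$, and likewise for $\vep'$. Among the $dm$ coordinates of $\V^m$, choose $dm-D$ that parametrize $U$. Integrating over these and bounding the remaining $D$ factors by $1/\vep$, we see that the conditional expectation of $\prod_j(g_\vep+g_{\vep'})(X_{\sigma^j})$ is at most $C\vep^{-D}$.

For (1), note that $U$ is the direct sum of the free factors and a subspace of codimension $D$ in the other factors. We integrate over the free factors first. The function $g_\vep-g_{\vep'}$ has integral zero and vanishes for $|z|>\vep'$. We may thus replace the density by its mixed difference in the $m_0$ free variables, which is $O((\vep')^{m_0})$. The remaining integral is $O(\vep^{-D})$ as before.

For (2), combine the bound $C\vep^{-D}\le C\delta^{-D}$ with Lemma \ref{lem:count}. Only the second alternative of that lemma needs attention. In that case $X_{\sigma^j}-X_{\pi\circ\sigma^i}$ involves only blocks with a color vector outside $\cT$, and we have conditioned on these. It involves at least one block, because the patterns are inequivalent. The product vanishes unless this difference has norm at most $2\vep'$, which has probability $O(\vep')$.
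\end{proof}

Let $N_r$ be the number of balanced patterns with $|Y_\sigma|\le r$. Expand $N_r^3$ and group equivalent patterns. The density bound for regular tuples and Lemma \ref{lem:mom}(2) then give
\begin{equation}\label{eq:third}
\E N_r^3\le Cr^{3d}\qquad(1\le r\le\delta^{-1/2}).
\end{equation}

Let $\V_+:=\{y\in\V:y_1\ge\dots\ge y_q\}$. Almost surely, a pattern that uses all colors is equivalent to exactly one pattern with $Y_\sigma\in\V_+$.

\begin{proposition}\label{prop:poisson}
Evaluate $Y_\sigma$ and $W_\sigma$ at points $t_s\to t$, and put
\[
\lambda:=\Big(\frac q{2\pi\E w^2}\Big)^{d/2},\qquad\varsigma^2:=\frac{\ell(t)^2\,\E w^2}q .
\]
Fix $r>0$ and $\eta$. The finite configuration $\{(Y_\sigma,W_\sigma):Y_\sigma\in\V_+,\ |Y_\sigma|\le r\}$ converges in law to a Poisson process on $\{y\in\V_+:|y|\le r\}\times\V$ with intensity $\lambda\,dy\otimes\mathcal N(0,\varsigma^2\Id)$. With probability tending to one, every pair of distinct patterns in it is $\eta$-regular.
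\end{proposition}

\begin{proof}
By Lemma \ref{lem:first} we may ignore unbalanced patterns. By Lemma \ref{lem:mom}(2), tuples that are not regular contribute $o(1)$ to each factorial moment measure. This proves the last claim.

Let $\sigma^1,\dots,\sigma^m$ be independent and uniform. They form a regular tuple with probability tending to one. Each $e_{\sigma^j_k}$ is centered with covariance $\Id/q$. Hence $(\bX,\bX')/\sqrt s$ converges to a centered Gaussian pair with covariance
\[
\frac1q\begin{pmatrix}\E w^2&\E w\dot w\\ \E w\dot w&\E\dot w^2\end{pmatrix}\otimes\Id .
\]
The first component has density $\lambda^m$ at zero. Given that it vanishes, the second has covariance $\varsigma^2\Id$.

For fixed $\xi'$ consider the complex measure
\[
\E\big[e^{i\skal{\xi',\bX'}/\sqrt s};\ \text{the tuple is regular},\ \bX/\sqrt s\in\cdot\,\big].
\]
By \eqref{eq:dom}, dominated convergence and Fourier inversion, its density converges uniformly to its Gaussian counterpart. As $q^{ms}\delta^{dm}=1$, for bounded Borel sets $B\subset\V^m$ we get
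\[
\sum_{\text{regular tuples}}\E\big[e^{i\skal{\xi',(W_{\sigma^j})_j}};\ (Y_{\sigma^j})_j\in B\big]\longrightarrow\lambda^m\operatorname{vol}(B)\,e^{-\varsigma^2|\xi'|^2/2}.
\]
So all factorial moment measures converge weakly to those of the Poisson process, and the method of moments applies.
\end{proof}

We will have to control exponentially many temperatures at once. The second estimate below is strong enough for a union bound.

\begin{proposition}\label{prop:tail}
There are events $\cG_1$ with $\PP(\cG_1)\to1$ such that, for all $t\in I^+$, all $r\ge1$ and every fixed $\iota>0$,
\begin{align}
\PP\big(\cG_1,\ \min_\sigma|Y_\sigma|>r\big)&\le C(r^{-3d}+e^{-\kappa s}),\label{eq:tail1}\\
\PP\big(\cG_1,\ \min_\sigma|Y_\sigma|>e^{\iota s}\big)&\le C_\iota\,q^{-2s}.\label{eq:tail2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a coarse scale.} We find $\kappa_0>0$ such that, with $\vep_0:=e^{-\kappa_0s}$, the event
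\[
\cG_1:=\Big\{s^{d/2}q^{-s}\sum_{\sigma\text{ balanced}}g_{\vep_0}(X_\sigma(t))\ge\kappa\ \text{ for all }t\in I^+\Big\}
\]
has probability tending to one.

For fixed sizes and uniform $\sigma$, the characteristic function of $X_\sigma$ is $\Pi(\xi)=\prod_k\psi(w_k\xi)$, where $\psi(\xi)=\frac1q\sum_ce^{i\xi_c}$. For a small $\kappa_2$ and $|\xi|\le\kappa_2$ we have $|\Pi(\xi)|\le e^{-\kappa s|\xi|^2}$. For $|\xi|\ge\kappa_2$, \eqref{eq:cf} gives
\[
\E|\psi(w\xi)|^2=q^{-2}\sum_{c,c'}\E e^{iw(\xi_c-\xi_{c'})}\le1-\kappa,
\]
so that $\E|\Pi(\xi)|\le e^{-\kappa_3s}$ for some $\kappa_3>0$. Fix $0<\kappa_4<\kappa_3/(4d+4)$. The derivatives of $\Pi$ in $t$ and $\xi$ are $O(s(1+|\xi|))$. Markov's inequality on a net of mesh $e^{-3\kappa_4s}$ shows that, with probability tending to one,
\[
|\Pi(\xi)|\le e^{-\kappa_4s}\qquad\text{for all }t\in I^+\text{ and }\kappa_2\le|\xi|\le e^{\kappa_4s}.
\]

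Take a smooth even function $\phi$ with $0\le\phi\le g_1$ and $\phi\not\equiv0$. Then
\[
q^{-s}\sum_\sigma g_{\vep_0}(X_\sigma)\ge(2\pi)^{-d}\int_\V\hat\phi(\vep_0\xi)\,\Pi(\xi)\,d\xi .
\]
By Taylor expansion, the range $|\xi|\le\kappa_2$ contributes $(1+o(1))(2\pi\sum_kw_k^2/q)^{-d/2}\int\phi$, which is at least $\kappa s^{-d/2}$. The rest is $O(\vep_0^{-d-1}e^{-\kappa_4s})$, since $\hat\phi$ decays rapidly. Removing the unbalanced patterns costs $O(\vep_0^{-d}e^{-\kappa s})$. Both errors are exponentially small if $\kappa_0$ is small.

\emph{Step 2: comparison of two scales.} Let $\vep:=r\delta\sqrt s$. If $\vep\ge\vep_0$, the event in question is empty. Otherwise put
\[
g:=g_\vep-g_{\vep_0},\qquad Z:=s^{d/2}q^{-s}\sum_{\sigma\text{ balanced}}g(X_\sigma).
\]
On $\cG_1\cap\{\min|Y_\sigma|>r\}$ we have $Z\le-\kappa$, so it suffices to bound an even moment of $Z$.

For \eqref{eq:tail1} expand $Z^6$. Note that $g(X_\sigma)$ depends only on the equivalence class of $\sigma$, and that $s^{d/2}q^{-s}\|g\|_\infty\le Cr^{-d}$. Consider the terms with $n$ distinct classes, and choose a representative of each class. The $n$-tuples that are not $\eta_0$-regular contribute $O(e^{-\kappa s})$ by Lemma \ref{lem:mom}(2). The regular ones contribute $O(r^{-d(6-n)})$ by the density bound after \eqref{eq:dom}, and this suffices for $n\le3$. If $n>3$, some class occurs only once. Integrating over its variable first, and using $\int g=0$ and the gradient bound, we gain a factor $\vep_0$. This proves \eqref{eq:tail1}.

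\emph{Step 3: high moments.} Let $r=e^{\iota s}$. Fix $D_0\ge3\iota^{-1}\log q$, and then a large even $m$. By Lemmas \ref{lem:count} and \ref{lem:mom}(1), a type with $m_0$ free indices contributes to $\E Z^m$ at most
\[
s^C\min\big\{r^{-D}\vep_0^{m_0},\ \delta^{-D}(|\cT|/q^m)^s\big\}.
\]
If $D\ge D_0$, or if $m_0\ge m/2$ and $m$ is large, the first expression is at most $q^{-3s}$.

In the remaining case $D<D_0$, and a generic $\xi\in U^\perp$ has more than $m/2$ nonzero components $\xi_j\in\V$. Every $\bc\in\cT$ satisfies $\sum_j\skal{\xi_j,e_{c_j}}=0$. We use the Kolmogorov--Rogozin inequality \cite{Rog61}: if $n$ independent real random variables have no atom of mass greater than $1-1/q$, then their sum has no atom of mass greater than $C'\sqrt{q/n}$, with $C'$ absolute. It gives $|\cT|/q^m\le C'\sqrt{2q/m}$. For large $m$ the second expression is then at most $q^{-3s}$. Altogether $\E Z^m\le s^Cq^{-3s}$, which proves \eqref{eq:tail2}.
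\end{proof}

\section{The number of phase transitions}

Let $K_s$ be the number of phase transitions in $I$. For $\eta>0$, let $K_s^\eta$ count only those that are of first order and at which there are exactly two equilibria up to permutations of the colors, with patterns $\sigma,\sigma'$ satisfying
\begin{equation}\label{eq:chaos}
\Big|\frac{q^2}s\,\#\{k:\sigma_k=c,\ \sigma'_k=c'\}-1\Big|\le\eta\qquad\text{for all }c,c'\in[q].
\end{equation}

\begin{thm}\label{thm:main}
Let $q\ge2$ and $d=q-1$. Let the sizes be independent with a common $C^1$ density on $[x_-,x_+]\subset(0,\infty)$, and let $I=[t_-,t_+]$ satisfy $\zeta_q/x_-<t_-<t_+$. For every deterministic sequence $\theta=\theta_s\in(0,\infty]$ and every $\eta>0$, both $K_s/q^{s/d}$ and $K_s^\eta/q^{s/d}$ converge in probability to $\Lambda_qL$ as $s\to\infty$. Here
\[
\Lambda_q:=\frac{d\,\Gamma(2-1/d)}{\sqrt{2\pi}\,\big(q!\,\Gamma(1+d/2)\big)^{1/d}},\qquad L:=\int_I\ell(t)\,dt>0,
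\]
with $\ell$ as in \eqref{eq:ell}.
\end{thm}

Before the proof, we compare this with \cite{KLS20}. The sizes may be uniform on $[1,1+\vep]$ for any fixed $\vep>0$, and $\theta_s$ may tend to zero arbitrarily fast. For $\theta_s<1/s$ the block interaction matrix is still positive definite, as it is in \cite{KLS20}. Hence no combination of nearly equal sizes, small $|\alpha|/\beta$ and positive definiteness implies a subexponential bound on the number of transitions. The choice $\theta_s=\infty$ gives the same count for $0<\alpha<\beta$ at uniform total color frequencies.

Condition \eqref{eq:chaos} says that the predominant colors of a typical block before and after a transition are nearly independent. The constant $L$ is the length of the curve $t\mapsto w(x,t)/\|w(x,t)\|_2$ on the unit sphere of $L^2(\PP)$.

The rest of the section contains the proof. We call the points of $(t_-+\delta\mathbb Z)\cap I$ \emph{grid points}. The first step shows that two branches $E_\sigma$ cannot cross often near a grid point. Put $C_1:=C_0\sqrt q\,x_++1$.

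\begin{lemma}\label{lem:cross}
The following event $\cG_2$ has probability tending to one. For all grid points $t$ and all inequivalent $\sigma,\sigma'$ with $|X_\sigma(t)|,|X_{\sigma'}(t)|\le C_1$, the function $E_\sigma-E_{\sigma'}$ has at most $17d$ zeros within distance $\sqrt\delta$ of $t$.
\end{lemma}

\begin{proof}
Fix $t$, $\sigma$ and $\sigma'$. After exchanging the patterns if necessary, there are blocks $k,l$ with $\sigma_k=\sigma_l$ and $\sigma_k'\ne\sigma_l'$. Condition on the other sizes. The pair $(w_k,w_l)$ has a bounded density on a square, and $(x_k,x_l)$ is a function of it with bounded derivatives. We may assume that $|X_\sigma|$ and $|X_{\sigma'}|$ are at most $C_1$ somewhere on the square. They are then bounded by a constant on all of it.

In the direction $(1,-1)$ the vector $X_\sigma$ is constant, while $X_{\sigma'}$ moves with velocity $z=e_{\sigma_k'}-e_{\sigma_l'}$. By Proposition \ref{prop:branch}(1) and Cauchy's estimates, the second derivative of $E_{\sigma'}-E_\sigma$ in this direction is
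\[
\skal{z,A_{\sigma'}^{-1}z}+O(1/s)\ge\kappa .
\]
On each line in this direction, the set where $|E_{\sigma'}(t)-E_\sigma(t)|\le q^{-8s}$ therefore has length $O(q^{-4s})$. There are $O(q^{3s})$ triples $(t,\sigma,\sigma')$. So with probability tending to one, $|E_{\sigma'}(t)-E_\sigma(t)|>q^{-8s}$ for all triples in the statement.

Since $a\ge s$, the function $E_{\sigma'}-E_\sigma$ is holomorphic and $O(s^2)$ on a disc of radius $\kappa$ around $t$. By Jensen's formula, the number of its zeros within distance $\sqrt\delta$ is at most
\[
\frac{\log(Cs^2q^{8s})}{\log(\kappa/\sqrt\delta)}=16d+o(1).\qedhere
\]
\end{proof}

Next we solve the limiting problem. Let $\{(y_i,v_i)\}$ be the Poisson process on $\V_+\times\V$ with intensity $\lambda\,dy\otimes\mathcal N(0,\varsigma^2\Id)$ from Proposition \ref{prop:poisson}. Put $Q_i(\tau):=|y_i+\tau v_i|^2$. Let $\mathcal K(t,T)$ be the number of $\tau\in[0,T)$ at which $\min_iQ_i(\tau)$ is attained more than once.

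\begin{lemma}\label{lem:gas}
Almost surely, only finitely many $Q_i$ attain the minimum on a bounded interval, no three $Q_i$ agree at a point, and no two are tangent or agree at $0$ or $T$. Moreover, $\mathcal K(t,T)/T\to\Lambda_q\ell(t)$ in $L^1$ as $T\to\infty$, uniformly in $t\in I$.
\end{lemma}

\begin{proof}
The expected number of particles $y_i+\tau v_i$ that visit a given ball in a bounded time is finite. This gives the first assertion. Each of the excluded coincidences forces a nonzero polynomial in two or three of the points to vanish, namely a resultant, a discriminant or a difference of values. So they have probability zero.

Apply an independent uniform permutation of the colors to each point. This leaves the $Q_i$ unchanged and produces a Poisson process on $\V\times\V$ with spatial intensity $\lambda/q!$. Its intensity measure is invariant under the flow $(y,v)\mapsto(y+\tau v,v)$. The intersection of a bounded set with its image under this flow has measure tending to zero as $\tau\to\infty$. Hence the process is stationary and mixing in $\tau$. By the ergodic theorem, $\mathcal K(t,T)/T$ converges in $L^1$ to its mean, provided that this is finite.

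The expected number of particles within distance $r$ of the origin is
\[
n(r)=\frac{\lambda\,\pi^{d/2}r^d}{q!\,\Gamma(1+d/2)}.
\]
By the Mecke formula, the mean is one half of the flux of ordered pairs of particles through the surface $\{|y_1|=|y_2|\}$, weighted with the probability $e^{-n(|y_1|)}$ that no particle is closer. The two radial velocities are independent $\mathcal N(0,\varsigma^2)$ variables, so the modulus of their difference has mean $2\varsigma/\sqrt\pi$. We obtain
\[
\frac{\varsigma}{\sqrt\pi}\int_0^\infty n'(r)^2e^{-n(r)}\,dr=\varsigma\lambda^{1/d}\,\frac{d\,\Gamma(2-1/d)}{(q!\,\Gamma(1+d/2))^{1/d}}=\Lambda_q\ell(t),
\]
since $\varsigma\lambda^{1/d}=\ell(t)/\sqrt{2\pi}$. By scaling, the law of $\mathcal K(t,T)$ depends only on $T\ell(t)$. As $\kappa\le\ell\le C$ on $I$, the convergence is uniform.
\end{proof}

Let $K(t,T)$ and $K^\eta(t,T)$ be defined like $K_s$ and $K_s^\eta$, with $[t,t+T\delta)$ in place of $I$.

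\begin{proposition}\label{prop:window}
Fix $T\in\mathbb N$ and $\eta>0$. There are events $\cG$ with $\PP(\cG)\to1$ such that, for every sequence of grid points $t_s\to t$,
\begin{enumerate}
\item the variables $K(t_s,T)\eins_\cG$ are uniformly integrable;
\item both $K(t_s,T)$ and $K^\eta(t_s,T)$ converge in law to $\mathcal K(t,T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a small $\iota>0$. Let $\cG$ be the part of $\cG_1\cap\cG_2$ on which $\min_\sigma|Y_\sigma|\le e^{\iota s}$ at every grid point. There are $O(q^s)$ grid points, so $\PP(\cG)\to1$ by \eqref{eq:tail2}.

We evaluate $Y_\sigma$ and $W_\sigma$ at $t_s$. Uniformly in $\sigma$ and in bounded complex $\tau$,
\begin{equation}\label{eq:lin}
\frac{X_\sigma(t_s+\delta\tau)}{\delta\sqrt s}=Y_\sigma+\tau W_\sigma+O(\delta\sqrt s).
\end{equation}
For $r\ge1$ let $\cA_r$ be the event that $\min_\sigma|Y_\sigma|\le r$ and that
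\[
(T+1)|W_\sigma|\le\max(r,|Y_\sigma|/2)\quad\text{for all }\sigma .
\]
These events increase with $r$. Since $|W_\sigma|\le C\sqrt s$, they contain $\cG$ once $r\ge e^{\iota s}$. Lemma \ref{lem:first}, applied to the coordinates of $W_\sigma$, shows that the second condition fails with probability at most $C\sum_{i\ge0}(2^ir)^de^{-\kappa4^ir^2}$. Together with \eqref{eq:tail1} this gives, if $\iota$ is small,
\begin{equation}\label{eq:Ar}
\PP(\cG\setminus\cA_r)\le Cr^{-3d}\qquad(r\ge1).
\end{equation}
On $\cA_r$ we have $X_*(t_s+\delta\tau)\le3r\delta\sqrt s$ for $-1\le\tau\le T+1$. By Proposition \ref{prop:branch}(2) and \eqref{eq:lin}, every pattern that is optimal for such a $\tau$ satisfies
\begin{equation}\label{eq:cand}
|Y_\sigma|\le C_2r,\qquad C_2:=6C_0+2 .
\end{equation}
It also satisfies $|X_\sigma(t_s)|\le C_1$, so that Lemma \ref{lem:cross} applies to it.

(1) We use a weak form of Szemer\'edi's bound for Davenport--Schinzel sequences \cite{Sze74}, see also \cite{SA95}. If any two of $n$ continuous functions on an interval agree in at most $j$ points, then their lower envelope consists of at most $C_jn\log(2n)$ pieces. Let $N_r'$ be the number of unbalanced patterns with $|Y_\sigma|\le r$. As there are only $q^s$ patterns, on $\cG\cap\cA_r$ we obtain
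\begin{equation}\label{eq:DS}
K(t_s,T)\le C\big(N_{C_2r}^{9/8}+sN'_{C_2r}\big).
\end{equation}
Let $1\le r\le e^{\iota s}$. The Cauchy--Schwarz inequality, \eqref{eq:third}, \eqref{eq:Ar} and Lemma \ref{lem:first} yield
\[
\E[K(t_s,T);\,\cG\cap\cA_{2r}\setminus\cA_r]\le Cr^{9d/8}r^{-3d/2}+Cse^{-\kappa s}r^d\le Cr^{-3d/8},
\]
again if $\iota$ is small. Summing over dyadic multiples of $r$ gives
\[
\E[K(t_s,T);\,\cG\setminus\cA_r]\le Cr^{-3d/8}.
\]
For fixed $r$, the first term in \eqref{eq:DS} is bounded in $L^2$ and the second tends to zero in $L^1$. This proves (1).

(2) The matrix $\sum_c\chi_c(b)$ commutes with the permutations of the colors, so it is a multiple of the identity on $\V$. The average of $A_\sigma(t_s)$ over sizes and patterns is thus $\bar a_s\Id$ with $\bar a_s\in[\kappa,C]$.

Fix $r$, and apply Lemma \ref{lem:first} with $v=s^{1/4}$ to the centered entries of $x\chi_c(t_sx)$. With probability tending to one, all patterns with \eqref{eq:cand} satisfy $A_\sigma(t_s)=\bar a_s\Id+O(s^{-1/4})$. The number of these patterns and their velocities are tight. By Proposition \ref{prop:branch}(1) and \eqref{eq:lin},
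\[
\frac{2\bar a_s}{s\delta^2}\,E_\sigma(t_s+\delta\tau)-\skal{Y_\sigma+\tau W_\sigma,Y_\sigma+\tau W_\sigma}\longrightarrow0
\]
in probability, uniformly in these patterns and in bounded complex $\tau$. The derivatives in $\tau$ converge as well.

By Proposition \ref{prop:poisson} and Skorokhod's representation theorem, we may therefore assume that the rescaled branches, one for each equivalence class, converge in $C^1[-1,T+1]$ to the functions $Q_i$ with $|y_i|\le C_2r$. By Lemma \ref{lem:gas}, each corner of the limiting envelope is a transversal crossing of exactly two functions, and none lies at $0$ or $T$. Under a small $C^1$ perturbation each corner persists as a single transversal crossing, and no new corners arise.

On $\cA_r$ these crossings are exactly the phase transitions in the window. Each is of first order and has two classes of optimal patterns. These satisfy \eqref{eq:chaos} with probability tending to one, by the last claim of Proposition \ref{prop:poisson}. Letting $r\to\infty$ and using \eqref{eq:Ar} proves (2).
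\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $T\in\mathbb N$. Proposition \ref{prop:window} applies along subsequences as well. By compactness of $I$,
\[
\limsup_{s\to\infty}\ \max_{t\text{ grid point}}\E\big[|K(t,T)-T\Lambda_q\ell(t)|;\,\cG\big]\le\sup_{t\in I}\E|\mathcal K(t,T)-T\Lambda_q\ell(t)|=:T\vep_T .
\]
Lemma \ref{lem:gas} says that $\vep_T\to0$ as $T\to\infty$.

Cover $I$ by $|I|/(T\delta)+O(1)$ consecutive windows of length $T\delta$ that start at grid points. The last window, which may extend beyond $I$, contributes a bounded expectation on $\cG$. The sum of $T\delta\,\ell(t)$ over the starting points converges to $L$. Hence
\[
\limsup_{s\to\infty}\E\big[|\delta K_s-\Lambda_qL|;\,\cG\big]\le|I|\,\vep_T .
\]
Since $\PP(\cG)\to1$ and $T$ is arbitrary, $\delta K_s\to\Lambda_qL$ in probability. As $K^\eta(t,T)\le K(t,T)$, the same argument applies to $K_s^\eta$.
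\end{proof}

\begin{rem}
Theorem \ref{thm:main} is sharp for random sizes, whereas Theorem \ref{thm:worst} is only a lower bound. We do not know the largest possible growth rate over all choices of sizes. Neither theorem concerns the ferromagnetic model without a constraint. There the rearrangement argument of \cite[Lemma 4.3]{KLS20} forces all blocks to rank the colors in the same order, which rules out the mechanism used here.
\end{rem}

\end{document}
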